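\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\mmm}{\hat{\mu}_n}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\sR}{{\mathbb R}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\keywords{large deviations, symmetric interaction, singular kernel}
\subjclass[2020]{Primary: 60F10; Secondary: 60K35}

\title[Symmetric interaction: a short proof]
{A short proof of the large deviation principle under symmetric interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of Bryc's large deviation principle for the joint
empirical measure of $2n$ real variables with density proportional to
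$\prod_{i,j}g(x_i,y_j)$. The proof applies to every nonzero kernel $g\geq0$
that is continuous, bounded and integrable, with no condition on its zeros.
If $g$ also vanishes at infinity, the rate function has compact level sets.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{}
Large deviations in the scale $n^2$ are typical of systems in which the energy
of $n^2$ interacting pairs outweighs the entropy of $n$ particles. The basic
example is the spectrum of a Gaussian random matrix, treated by Ben Arous \&
Guionnet \cite{BAG}. Bryc \cite{Bryc} considered two families of particles in
which each particle interacts with the whole opposite family and with no
member of its own. He found a non-convex rate function, infinite off the set
of product measures. His proof computes a Varadhan functional by means of
quantile partitions from \cite{BAG}, a truncation, and entropy and smoothing
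estimates from Johansson \cite{Joh}. It then establishes exponential
tightness, inverts Varadhan's lemma, and identifies the rate function.

General results on singular Gibbs measures were later obtained by Chafa\"{\i},
Gozlan \& Zitt \cite{CGZ} and, by variational methods that avoid partitions,
by Dupuis, Laschos \& Ramanan \cite{DLR}, Berman \cite{Ber}, and
Garc\'{\i}a-Zelada \cite{GZ}. To get the full lower bound in the scale $n^2$,
these results assume that a measure of finite energy can be approximated,
together with its energy, by absolutely continuous measures; see hypotheses
(H4), C2, (H3) and (A2$'$) in the respective arXiv versions. Such an
approximation has to be proved separately. In \cite{Bryc} it is the step for
which the singularity is required to be logarithmic.

\subsection{}
This note proves the main theorem of \cite{Bryc} by estimating probabilities
directly. The upper bound is one application of the inequality between the
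arithmetic and geometric means, and it holds for all Borel sets. For the
lower bound we draw a finite sample from the target measure, repeat the sample
periodically, and integrate over a cube of fixed side around the resulting
configuration. Particles of one family do not interact, so any number of them
may crowd near the same point. As a result, we only need continuity of the
interaction at finitely many points where it is finite, and its singularities
never have to be examined. The argument uses no entropy, smoothing,
exponential tightness, or general theorem on large deviations.

Several ingredients are borrowed. Splitting off a small power of the density
comes from \cite[Lemma 1]{Bryc}, and grouping pairs into matchings is
Hoeffding's device for $U$-statistics \cite[Section 5]{Hoe}. Averaging the
energy over an independent sample is classical in potential theory, see
Farkas \& Nagy \cite{FN}, and is used for lower bounds in \cite{Ber,GZ}.
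Integration over boxes, whose sides shrink as $n$ grows, appears in
\cite{BAG,CGZ}. The simplification here comes from holding the sample fixed
while $n\to\infty$.

\subsection{}
Throughout, $g:\sR^2\to\sR$ is continuous and has the following three
properties.

\begin{Assumption}\label{A1}
$g$ is nonnegative and not identically zero.
\end{Assumption}

\begin{Assumption}\label{A2}
$M:=\iint g(x,y)\,dx\,dy$ is finite.
\end{Assumption}

\begin{Assumption}\label{A3}
$\sup g<\infty$.
\end{Assumption}

A fourth property will be invoked only to make the level sets of the rate
function compact.

\begin{Assumption}\label{A4}
$g$ vanishes at infinity, that is, $\{g\geq c\}$ is compact for each $c>0$.
\end{Assumption}

For $\xx,\yy\in\sR^n$ put
$$
f(\xx,\yy)=\prod_{i,j=1}^n g(x_i,y_j),\qquad
\mmm=\frac1{n^2}\sum_{i,j=1}^n\delta_{(x_i,y_j)},
$$
and let $\Pr$ be the probability measure on $\sR^{2n}$ with density $f/Z_n$.
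The constant $Z_n=\int f\,d\xx\,d\yy$ is positive because $f$ is continuous
and not identically zero; its finiteness is part of Lemma \ref{upper}. We view
$\mmm$ as a random element of the space $\calP$ of probability measures on
$\sR^2$, with the weak topology.

Let $k=-\log g$, with $k=\infty$ where $g=0$. Then $I_0:=\inf k$ is finite,
so the energy $\KK(\mu):=\int k\,d\mu$ is defined for all $\mu\in\calP$, and
it equals $\infty$ exactly when $k$ is not $\mu$-integrable. Set
\begin{equation}\label{I}
\II(\mu)=
\begin{cases}
\KK(\mu)-I_0 & \text{if $\mu$ is a product measure $\nu_1\otimes\nu_2$},\\
\infty & \text{otherwise.}
\end{cases}
\end{equation}

\begin{Theorem}\label{T1}
Let $g$ be continuous and satisfy Assumptions \ref{A1}, \ref{A2} and
\ref{A3}. Then $\II$ is lower semicontinuous, and for every Borel set
$A\subset\calP$, with interior $A^\circ$,
\begin{equation}\label{LDP}
\begin{split}
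-\inf_{A^\circ}\II
&\leq\liminf_{n\to\infty}\frac1{n^2}\log\Pr(\mmm\in A)\\
&\leq\limsup_{n\to\infty}\frac1{n^2}\log\Pr(\mmm\in A)
\leq-\inf_{A}\II .
\end{split}
\end{equation}
In particular, $\{\mmm\}$ obeys the large deviation principle in the scale
$n^2$ with rate function $\II$. If Assumption \ref{A4} holds as well, then the
level sets of $\II$ are compact.
\end{Theorem}

\begin{Remark}\label{R1}
Theorem \ref{T1} contains \cite[Theorem 1]{Bryc}. The hypotheses there amount
to Assumptions \ref{A1}--\ref{A4} and two further conditions, which we do not
need:
\begin{itemize}
\item[(a)] $g^\alpha$ is integrable for every $0<\alpha<1$;
\item[(b)] for some $\beta\geq0$, the function $k(x,y)+\beta\log|x-y|$,
$x\neq y$, has a continuous real-valued extension to $\sR^2$.
\end{itemize}
\end{Remark}

\section{Applications}

\subsection{}
Without condition (b), the repulsion between the two families can be
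arbitrarily strong.

\begin{Proposition}\label{P1}
Let $g(x,y)=h(x-y)e^{-x^2-y^2}$, where $h:\sR\to[0,\infty)$ is continuous, not
identically zero, and of at most polynomial growth. Then \eqref{LDP} holds and
$\II$ has compact level sets.
\end{Proposition}

\begin{proof}
The kernel is continuous and nonzero, and $0\leq g(x,y)\leq Ce^{-(x^2+y^2)/2}$
for some constant $C$. This gives Assumptions \ref{A1}--\ref{A4}.
\end{proof}

The choice $h(u)=|u|^\beta$ is the logarithmic model of \cite{Bryc}. Two
choices that violate (b) are the hard core $h(u)=\max(|u|-1,0)$ and the Riesz
repulsion $h(u)=\exp(-|u|^{-s})$, $h(0)=0$, with any $s>0$.

\begin{Remark}
For the Riesz repulsion with $s\geq1$, the smoothing used in \cite{Bryc}
fails. Take $\nu_1=\delta_0$ and $\nu_2(dy)=(s+1)y^s\,dy$ on $[0,1]$, so that
$\KK(\nu_1\otimes\nu_2)<\infty$. After convolution with the uniform law on
$[-\eps,\eps]$, both measures have densities bounded away from zero on
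$[0,\eps]$. The energy of their product is therefore infinite for every
$\eps>0$.
\end{Remark}

\subsection{}
Without condition (a), the kernel may decay polynomially. For $p>1$, the
function $g(x,y)=(1+x^2+y^2)^{-p}$ satisfies Assumptions \ref{A1}--\ref{A4},
although $g^{1/p}$ is not integrable. Theorem \ref{T1} applies, with
$$
\II(\nu_1\otimes\nu_2)=p\iint\log(1+x^2+y^2)\,\nu_1(dx)\,\nu_2(dy).
$$

\section{Auxiliary estimates and proof of Theorem \ref{T1}}

Dividing $g$ by $\sup g$ preserves the assumptions and changes neither $\Pr$
nor $\II$. So from now on $k\geq0$ and $I_0=0$. Since $\mmm$ is the product of
the empirical measures of $\xx$ and $\yy$, we have
\begin{equation}\label{f}
f(\xx,\yy)=e^{-n^2\KK(\mmm)}=e^{-n^2\II(\mmm)}.
\end{equation}
We shall bound from both sides the unnormalized probabilities
$$
Q_n(A):=\int_{\{\mmm\in A\}}f(\xx,\yy)\,d\xx\,d\yy .
$$

\subsection{Upper bound}

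\begin{Lemma}\label{upper}
For every Borel set $A\subset\calP$ and every $n\geq2$,
$$
Q_n(A)\leq M^n\exp\Bigl(-(n^2-n)\inf_A\II\Bigr).
$$
In particular, $Z_n=Q_n(\calP)\leq M^n$ \textup{(}and clearly
$Z_1=M$\textup{)}.
\end{Lemma}

\begin{proof}
By \eqref{f}, on the set $\{\mmm\in A\}$ we have
$f^{1-1/n}\leq\exp(-(n^2-n)\inf_A\II)$. It is therefore enough to show that
$\int f^{1/n}\,d\xx\,d\yy\leq M^n$. With indices read modulo $n$, the
inequality between the geometric and arithmetic means gives
$$
f^{1/n}=\Bigl(\prod_{s=1}^n\prod_{i=1}^n g(x_i,y_{i+s})\Bigr)^{1/n}
\leq\frac1n\sum_{s=1}^n\prod_{i=1}^n g(x_i,y_{i+s}).
$$
Each product on the right contains each of the $2n$ variables exactly once,
so its integral is $M^n$.
\end{proof}

\subsection{Lower bound}

In the next two lemmas, $G\subset\calP$ is open, $\mu=\nu_1\otimes\nu_2$
belongs to $G$, and $\KK(\mu)<t<\infty$. We first find a single configuration
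with empirical measure in $G$ and energy below $t$.

\begin{Lemma}\label{sample}
There are $m\geq1$ and real numbers $a_1,\dots,a_m,b_1,\dots,b_m$ such that
$\rho:=m^{-2}\sum_{i,j=1}^m\delta_{(a_i,b_j)}$ satisfies $\rho\in G$ and
$\KK(\rho)<t$.
\end{Lemma}

\begin{proof}
Let $X_1,X_2,\dots$ have law $\nu_1$ and $Y_1,Y_2,\dots$ have law $\nu_2$, all
independent, and put $L_m=m^{-2}\sum_{i,j=1}^m\delta_{(X_i,Y_j)}$. The
distribution function of $L_m$ is the product of the two empirical
distribution functions. By the Glivenko--Cantelli theorem, almost surely it
converges uniformly to the distribution function of $\mu$. Hence $L_m\to\mu$
weakly almost surely, and $P(L_m\in G)\to1$.

Every pair $(X_i,Y_j)$ has law $\mu$, so $E\,\KK(L_m)=\KK(\mu)$. As
$\KK\geq0$, Markov's inequality gives
$$
P(\KK(L_m)<t)\geq1-\KK(\mu)/t>0\quad\text{for all }m.
$$
For large $m$ the two events thus intersect, and any outcome in the
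intersection supplies the required points.
\end{proof}

Repeating this configuration produces a whole cube of such configurations for
every large $n$.

\begin{Lemma}\label{lower}
There is $r>0$ such that $Q_n(G)\geq(2r)^{2n}e^{-n^2t}$ for all large $n$.
\end{Lemma}

\begin{proof}
We metrize $\calP$ by the bounded Lipschitz distance
$d(\sigma,\tau)=\sup_F|\int F\,d\sigma-\int F\,d\tau|$, where $F$ ranges over
the functions $\sR^2\to[-1,1]$ that are $1$-Lipschitz for the maximum norm;
see \cite[Section 11.3]{Dud}. Take $\rho$ from Lemma \ref{sample}, and choose
$\eps>0$ so small that $\KK(\rho)+2\eps<t$ and $G$ contains the closed ball of
radius $2\eps$ about $\rho$.

Since $\KK(\rho)<\infty$, the function $g$ is positive at each of the $m^2$
points $(a_i,b_j)$, so $k$ is finite and continuous near them. Hence there is
$0<r\leq\eps$ such that, for all $i,j$,
\begin{equation}\label{cont}
k(x,y)\leq k(a_i,b_j)+\eps
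\quad\text{whenever }|x-a_i|\leq r,\ |y-b_j|\leq r.
\end{equation}
Extend the two sequences periodically, $a_{i+m}=a_i$ and $b_{j+m}=b_j$. No new
points arise, so \eqref{cont} holds for all $i,j\geq1$ with the same $r$. Let
$\rho_n=n^{-2}\sum_{i,j=1}^n\delta_{(a_i,b_j)}$. The proportion of indices
$(i,j)\in\{1,\dots,n\}^2$ with a given pair of residues modulo $m$ tends to
$1/m^2$. Therefore, for all large $n$,
$$
d(\rho_n,\rho)\leq\eps,\qquad \KK(\rho_n)\leq\KK(\rho)+\eps .
$$
Now let $(\xx,\yy)$ lie in the cube
$$
B_n=\prod_{i=1}^n[a_i-r,a_i+r]\times\prod_{j=1}^n[b_j-r,b_j+r].
$$
Each point $(x_i,y_j)$ is within $r$ of $(a_i,b_j)$ in the maximum norm, so
the definition of $d$ and \eqref{cont} give
$$
d(\mmm,\rho_n)\leq r\leq\eps,\qquad \KK(\mmm)\leq\KK(\rho_n)+\eps .
$$
Thus for large $n$ we have $\mmm\in G$ and $\KK(\mmm)<t$ throughout $B_n$.
By \eqref{f}, $f\geq e^{-n^2t}$ on $B_n$, and the volume of $B_n$ is
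$(2r)^{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $A\subset\calP$ be Borel. If $\inf_{A^\circ}\II<t<\infty$, then $A^\circ$
contains a product measure of energy less than $t$, so Lemma \ref{lower}
applies with $G=A^\circ$. The factors $(2r)^{2n}$ and $M^n$ are $e^{o(n^2)}$.
Lemmas \ref{upper} and \ref{lower} therefore yield
$$
-\inf_{A^\circ}\II\leq\liminf_{n\to\infty}\frac{\log Q_n(A)}{n^2}
\leq\limsup_{n\to\infty}\frac{\log Q_n(A)}{n^2}\leq-\inf_A\II,
$$
the first inequality being trivial if $\inf_{A^\circ}\II=\infty$. Point masses
are product measures, so $\inf_{\calP}\II=\inf k=0$. The choice $A=\calP$ now
shows that $n^{-2}\log Z_n\to0$. Since $\Pr(\mmm\in A)=Q_n(A)/Z_n$, this
proves \eqref{LDP}.

We turn to the level sets. The energy
$\KK(\mu)=\sup_{N\geq1}\int\min(k,N)\,d\mu$ is lower semicontinuous, because
$\min(k,N)=-\log\max(g,e^{-N})$ is bounded and continuous. Product measures
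form a closed set, because they are characterized by the identities
$$
\int u(x)v(y)\,d\mu=\int u(x)\,d\mu\int v(y)\,d\mu,\qquad u,v\in C_b(\sR),
$$
in which both sides are continuous in $\mu$. Hence $\{\II\leq c\}$ is closed
for each $0\leq c<\infty$, that is, $\II$ is lower semicontinuous. By Markov's
inequality, every $\mu$ in this set satisfies $\mu(k>N)\leq c/N$. Under
Assumption \ref{A4} the sets $\{k\leq N\}$ are compact, so $\{\II\leq c\}$ is
tight as well as closed. By Prokhorov's theorem it is compact.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BAG}
G. Ben Arous and A. Guionnet,
\emph{Large deviations for Wigner's law and Voiculescu's non-commutative
entropy},
Probab. Theory Related Fields \textbf{108} (1997), 517--542.

\bibitem{Ber}
R. J. Berman,
\emph{On large deviations for Gibbs measures, mean energy and
Gamma-convergence},
Constr. Approx. \textbf{48} (2018), 3--30; arXiv:1610.08219.

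\bibitem{Bryc}
W. Bryc,
\emph{Large deviations of empirical measures under symmetric interaction},
arXiv:math/0203168 (2002; version dated June 21, 2003).

\bibitem{CGZ}
D. Chafa\"{\i}, N. Gozlan and P.-A. Zitt,
\emph{First-order global asymptotics for confined particles with singular pair
repulsion},
Ann. Appl. Probab. \textbf{24} (2014), 2371--2413; arXiv:1304.7569.

\bibitem{Dud}
R. M. Dudley,
\emph{Real Analysis and Probability},
Cambridge University Press, Cambridge, 2002.

\bibitem{DLR}
P. Dupuis, V. Laschos and K. Ramanan,
\emph{Large deviations for configurations generated by Gibbs distributions
with energy functionals consisting of singular interaction and weakly
confining potentials},
Electron. J. Probab. \textbf{25} (2020), no. 46, 1--41; arXiv:1511.06928.

\bibitem{FN}
B. Farkas and B. Nagy,
\emph{Transfinite diameter, Chebyshev constant and energy on locally compact
spaces},
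Potential Anal. \textbf{28} (2008), 241--260.

\bibitem{GZ}
D. Garc\'{\i}a-Zelada,
\emph{A large deviation principle for empirical measures on Polish spaces:
Application to singular Gibbs measures on manifolds},
Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{55} (2019), 1377--1401;
arXiv:1703.02680.

\bibitem{Hoe}
W. Hoeffding,
\emph{Probability inequalities for sums of bounded random variables},
J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{Joh}
K. Johansson,
\emph{On fluctuations of eigenvalues of random Hermitian matrices},
Duke Math. J. \textbf{91} (1998), 151--204.

\end{thebibliography}

\end{document}
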